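\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\bi}{\mathbf{i}}

\title{\bf Sharp limits on the speed of adaptation of force, impedance and trajectory in linear periodic contact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\emph{A robot that repeats a contact task can learn the interaction force from its own motion. Here we determine how many cycles this takes in the worst case, for a point-mass robot with white motor and sensor noise in an unknown periodic linear visco-elastic environment of Sobolev smoothness $s>1/2$. Accuracy $\eta$ takes of the order of $\eta^{-2-1/s}$ cycles with a force sensor. With only a position sensor and fixed physical damping it takes $\eta^{-2-5/s}$, even with the best feedback and the best adaptation of a bounded physical stiffness. An arbitrarily weak physical damper that can be modulated rapidly lowers this to $\eta^{-2-4/s}$. When stiffness and damping can be switched freely within a sufficiently large range, we find the number of cycles as a function of this range, up to constant factors. This gives the range that is necessary and sufficient for impedance adaptation to replace a force sensor.}

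\section{System dynamics}
We consider a robot with $n$ degrees of freedom and unit inertia, which starts at rest at the origin and obeys
\begin{equation}\label{robot}
\ddot x+K_D(t)\,\dot x+K_S(t)\,x=u+f+\dot W .
\end{equation}
Here $u$ is the motor command, $f$ the interaction force and $\dot W$ the motor noise. The matrices $K_S$ and $K_D$ are the \emph{physical} stiffness and damping, as produced by muscles, springs or dampers. They act on the true state, and their rest position can be absorbed in $u$. The position sensor records
\begin{equation}\label{sensor}
dy=x\,dt+\sigma\,dV,\qquad \sigma\ge1 .
\end{equation}
A force sensor, if there is one, also records $dy_f=f\,dt+dV_f$. The processes $W$, $V$, $V_f$ are independent standard Brownian motions in $\mathbb R^n$. An impedance that is \emph{programmed} through the motors acts on the record, and is part of $u$.

The environment is that of Li and Burdet \cite{LB},
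\begin{equation}\label{env}
f=F^*(t)+K_S^*(t)\,x+K_D^*(t)\,\dot x ,
\end{equation}
with unknown coefficients of period $T=1$. We assume that their norms in the periodic Sobolev space of order $s>1/2$ are at most $R$, where $s$ and $R$ are known. No sign, symmetry or invertibility is required. The desired force $F_d$ is known and periodic, with Sobolev norm at most $R/2$. As in \cite{LB}, some unknown trajectory $x_d$ yields $f=F_d$. We take it in the set $\mathcal X$ of periodic $C^1$ functions with $|x|+|\dot x|\le R$.

Let $\cK$ be the set of impedances $(K_S,K_D)$ that the robot can produce. A \emph{strategy} chooses a locally integrable $u(t)$ and an impedance in $\cK$, as measurable and possibly randomised functions of the record up to time $t-\tau_0$. The latency $\tau_0>0$ may be as small as one wishes. After $N$ cycles, the strategy returns estimates $\hat F,\hat K_S,\hat K_D$ and a periodic $C^1$ trajectory $\hat x$. Writing $\|\cdot\|$ for the $L^2$ norm over one cycle, we measure identification and force rendering by
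\begin{align*}
J_c&\equiv\|\hat F-F^*\|^2+\|\hat K_S-K_S^*\|^2+\|\hat K_D-K_D^*\|^2,\\
J_r&\equiv\|F^*+K_S^*\hat x+K_D^*\dot{\hat x}-F_d\|^2 .
\end{align*}
The \emph{learning time} $N(\eta)$ is the least $N$ for which some strategy achieves $\E[J_c+J_r]\le\eta^2$ in every environment of the class.

\section{Speed of adaptation}
Li and Burdet \cite{LB} observe that force and impedance adaptation removes the need for a force sensor, and suggest that learning could be faster with one. The Lyapunov analyses in \cite{LB,Yang,Li18} use the exact state, and bound the errors without determining the number of cycles needed. The following theorems give this number for the model above.

We write $\lesssim$ for an inequality up to a constant factor and $\asymp$ for a two-sided one. The number of harmonics that have to be learned is of the order of
\[
H\equiv\lceil\eta^{-1/s}\rceil .
\]

\begin{theorem}\label{t1}
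Fix $\sigma\ge1$ and a non-empty bounded set $\cK$. For small $\eta$, with constants depending on $n,s,R,\sigma,\cK$, the following hold.
\begin{itemize}
\item[(a)] With a force sensor, $N(\eta)\asymp\eta^{-2}H$.
\item[(b)] Without a force sensor, if all members of $\cK$ have the same damping, $N(\eta)\asymp\eta^{-2}H^5$.
\item[(c)] Without a force sensor, if for some $K_0$, $D_0$ and $d_0>0$ the set $\cK$ contains $(K_0,D_0+dI)$ for all $|d|\le d_0$, then $N(\eta)\asymp\eta^{-2}H^4$.
\end{itemize}
\end{theorem}

Case (b) includes purely programmed impedance, $\cK=\{(0,0)\}$. Thus an adaptable damper changes the exponent, whereas feedback, trajectory and bounded stiffness do not. The next theorem describes the whole transition from (c) to (a) as the range of impedance grows.

\begin{theorem}\label{t2}
Suppose that there is no force sensor, and that $\cK$ consists of the pairs of symmetric matrices with $0\le K_S\le\Omega^2I$ and $0\le K_D\le\Omega I$, where $\Omega\ge3$. Put $L\equiv\log(\sigma\Omega)$. There are $C_0,\eta_0>0$ such that, whenever $\Omega\ge C_0L^4$ and $\eta\le\eta_0$,
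\begin{equation}\label{main}
N(\eta)\asymp\frac{H}{\eta^2}\Big(1+\frac{HL}{\Omega}\Big)\Big(1+\frac{H^2}{\Omega^2}\Big).
\end{equation}
All constants, including $C_0$ and $\eta_0$, depend only on $n,s,R$. In this range, the order $\eta^{-2}H$ of a force sensor is therefore reached if and only if $\Omega\gtrsim H\log(\sigma\Omega)$.
\end{theorem}

The lower bounds are proved in Appendix A. They hold for $J_c$ or $J_r$ alone, and even if $K_S^*$ and $K_D^*$ are known. The next two sections construct strategies that attain them.

\section{Force and impedance adaptation}\label{s3}
Fix a smooth periodic reference $x_r$, to be chosen in Section \ref{s4} from a list of $3n+1$ probes. We learn the force along it,
\[
g[x_r]\equiv F^*+K_S^*x_r+K_D^*\dot x_r ,
\]
with a periodic feedforward force $F$ and the command
\begin{equation}\label{u}
u=\ddot x_r+K_D\dot x_r+K_Sx_r-F+u_b .
\end{equation}
The term $u_b$ is a stabilising feedback, which is used only for Theorem \ref{t1}. With $e\equiv x-x_r$ and the residual $r\equiv g[x_r]-F$, the error dynamics are
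\begin{equation}\label{closed}
\ddot e+K_D\dot e+K_Se=u_b+h,\qquad h\equiv r+K_S^*e+K_D^*\dot e+\dot W .
\end{equation}

The difficulty is that inertia divides the $j$th harmonic of $r$ by $j^2$ before it reaches the sensor. A damper can instead correlate the force with a chosen waveform before sensor noise is added. From now on, a scalar impedance stands for a multiple of the identity. Take $u_b=0$, a constant $b>0$, and a function $\varphi$ with $|\varphi|\le\frac12$ and $|\dot\varphi|\le b$. Then
\begin{equation}\label{key}
K_S=0,\quad K_D=\frac{b+\dot\varphi}{1+\varphi}
\qquad\Longrightarrow\qquad
\frac{d}{dt}\big[b\,e+(1+\varphi)\dot e\big]=(1+\varphi)\,h .
\end{equation}

For Theorem \ref{t2} we set $b=\Omega/4$ and repeat the following four phases, all of which stay in $\cK$.
\begin{enumerate}
\item \emph{Sense.} Apply Eq.~\eqref{key} on a window $[t_0,t_0+\ell]$, with $\varphi$ vanishing at both ends.
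\item \emph{Amplify.} Set $K_D=0$ and apply $K_S=b^2$ for a time $\pi/(4b)$. Then perform $p$ pumps, each consisting of $K_S=4b^2$ for a time $\pi/(4b)$ followed by $K_S=b^2$ for a time $\pi/(2b)$.
\item \emph{Read.} From the time $t_1$ thus reached, keep $K_S=b^2$, $K_D=0$ for one oscillation, and compute
\begin{equation}\label{Y}
Y\equiv\frac{\sqrt2\,b^2}{\pi(-2)^{p}}\int_{t_1}^{t_1+2\pi/b}\cos b(t-t_1)\,(dy-x_r\,dt).
\end{equation}
\item \emph{Hold.} Apply $K_S=2b^2$, $K_D=3b$ until the next window.
\end{enumerate}

Divide the cycle into windows $[k\ell,(k+1)\ell]$, and let $\beta_{kj}\equiv\sqrt{2/\ell}\,\sin(\pi j(t-k\ell)/\ell)$ be the sine basis on window $k$. We use the modulations $\pm\varphi_j$, where
\begin{equation}\label{phi}
\varphi_j(t)\equiv a_j\sin\big(\pi j(t-t_0)/\ell\big),\qquad j=1,\dots,m .
\end{equation}
Let $\bar Y^\pm_{kj}$ be the readings averaged over $\nu$ cycles, and let $\Pi$ be the orthogonal projector on trigonometric polynomials of degree at most $H$. The residual is estimated by
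\begin{equation}\label{Z}
Z\equiv\Pi\sum_{k,j}c_{kj}\beta_{kj},\qquad c_{kj}\equiv\frac{\bar Y^+_{kj}-\bar Y^-_{kj}}{a_j\sqrt{2\ell}} .
\end{equation}
We call the collection of these readings an \emph{experiment}. During an experiment, $x_r$ and $F$ are fixed periodic functions. Appendix B chooses $p,\ell,a_j,m$ and proves the following estimate for Theorem \ref{t2}. Appendix C gives simpler experiments that satisfy it for Theorem \ref{t1}.

\begin{proposition}\label{p1}
In each case of Theorems \ref{t1} and \ref{t2}, let $\Lambda$ be the stated order of $\eta^2N(\eta)$. For $M\ge C\Lambda$, an experiment of at most $M$ cycles gives $Z$ in the range of $\Pi$ with
\begin{equation}\label{est}
\big(\E\|Z-\Pi r\|^2\big)^{1/2}\le\tfrac14\big(\E\|r\|^2\big)^{1/2}+CX\sqrt{\Lambda/M}.
\end{equation}
Here $X$ is one plus the largest value of $(\E\|r\|^2)^{1/2}$ in this and the earlier experiments. The constant $C$ has the same dependence as the constants of the corresponding theorem.
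\end{proposition}

The first term in Eq.~\eqref{est} includes the bias caused by the unknown stiffness and damping of the environment. It is removed by the update law
\begin{equation}\label{update}
F_0=0,\qquad \delta F_i\equiv F_i-F_{i-1}=Z_i ,
\end{equation}
where experiment $i$ uses $F_{i-1}$ and $M_i=C'4^i\Lambda$. Write $g=g[x_r]$ and $\epsilon_i\equiv(\E\|g-F_i\|^2)^{1/2}$. Since $F_i$ lies in the range of $\Pi$ and $\|g-\Pi g\|\lesssim H^{-s}\le\eta$, a large $C'$ gives
\[
\epsilon_i\le C\eta+\tfrac14\epsilon_{i-1}+2^{-i-1}X .
\]
The right-hand side is at most $C+X/2$, so $X$ stays bounded by induction. Hence $\epsilon_i\lesssim\eta+2^{-i}$. Stopping at $i=\lceil\log_2(1/\eta)\rceil$, we have learned $g$ to accuracy $O(\eta)$ in $O(\Lambda/\eta^2)$ cycles.

\section{Trajectory adaptation}\label{s4}
We apply Eq.~\eqref{update} successively to the probes $0$, $\bi$, $\bi\cos2\pi t$ and $\bi\sin2\pi t$, where $\bi$ runs over the coordinate vectors. The identities
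\begin{gather*}
F^*=g[0],\qquad K_S^*\bi=g[\bi]-g[0],\\
2\pi K_D^*\bi=\big(g[\bi\sin2\pi t]-g[0]\big)\cos2\pi t-\big(g[\bi\cos2\pi t]-g[0]\big)\sin2\pi t
\end{gather*}
then give estimates with $\E J_c\lesssim\eta^2$.

Next, we choose $\hat x$ from a countable dense set of smooth members of $\mathcal X$, so that it minimises $\|\hat F+\hat K_Sx+\hat K_D\dot x-F_d\|$ over $\mathcal X$ to within $\eta$. This problem is convex and does not invert the learned impedance. On $\mathcal X$, the estimated and true forces differ in norm by $O(J_c^{1/2})$. Comparison with $x_d$ therefore gives
\[
J_r^{1/2}\lesssim\eta+J_c^{1/2}.
\]
Replacing $\eta$ by a small multiple of itself changes $\Lambda/\eta^2$ by a constant factor. This proves the upper bounds of both theorems.

\section{Discussion}
\subsection{No physical adaptation}
Harris et al.\ \cite{Harris} showed that linear feedback cannot improve force sensing by a linear oscillator with known dynamics. When all impedances are constant and known, the exponents in Theorem \ref{t1}(a) and (b) are the classical ones for a function observed directly or through two integrations \cite{Tsybakov,Cavalier}. Other limits on waveform estimation have been obtained in quantum metrology \cite{Tsang,Kura}. The contribution here is to optimise over all causal variations of the mechanics. To our knowledge, the exponent in Theorem \ref{t1}(c) and the law \eqref{main} are new, in both directions.

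Several ingredients are borrowed. Eq.~\eqref{key} is a mechanical form of lock-in detection. Amplification by repeated jumps of stiffness is known \cite{Janszky} and has been proposed for sensing weak forces \cite{Cosco}; see also \cite{Rugar}. Appendix A uses Assouad's method \cite{Tsybakov}, in the manner of the adaptive sensing bounds of \cite{ACD}. Appendix C uses modulating functions \cite{Shinbrot}.

\subsection{Force sensing}
The factors in Eq.~\eqref{main} have a simple meaning. Raising a signal above the sensor noise takes a time of order $L/\Omega$, so the robot obtains about $\Omega/L$ force samples per cycle, whereas the task has about $H$ unknowns. Moreover, when $H>\Omega$, only a fraction of order $\Omega^2/H^2$ of the information in a sample concerns the highest harmonics. Appendix A shows that no strategy avoids either loss.

The quality of the position sensor also plays a different role. With a constant physical impedance, Appendix A gives $N(\eta)\gtrsim\sigma^2\eta^{-2}H^5$ for small $\eta$, uniformly in $\sigma\ge1$. In the range of Theorem \ref{t2}, $\sigma$ enters only through its logarithm. Humans are known to adapt muscle coactivation to improve haptic perception \cite{Carboni}. Our results establish a sensing benefit of physical impedance that no programmed impedance can reproduce, but we do not claim that humans use the present mechanism.

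\subsection{Limits of the model}
The inertia is known and constant, the contact is linear and bilateral, and the noises are white. The impedance is set exactly and without a rate limit. Limits on rate, power or motion leave the lower bounds valid, but may prevent their attainment. In particular, the pumps used for Theorem \ref{t2} inject energy, and the motion during learning is not bounded uniformly in $\sigma$ and $\Omega$. Theorem \ref{t1}(c) needs no pumping, only a small variation of damping at frequencies up to the order of $H$.

\section{Appendix}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proof for the lower bounds}
We bound the risk averaged over a finite family of environments. We may therefore condition on the random seed and take the strategy to be deterministic. Fix $K_S^*=K_D^*=-\kappa I$, with $\kappa\in(0,1]$ small enough to meet the Sobolev bound, and put
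\[
\cL z\equiv\ddot z+(K_D+\kappa)\dot z+(K_S+\kappa)z .
\]

\paragraph{A family of environments.}
Let $\bi$ be a coordinate vector and $\bar H$ a positive integer. Define
\[
v_j\equiv\sqrt2\,\bi\cos2\pi jt,\qquad
F^*_\theta\equiv F_d+\mu\sum_{\bar H<j\le2\bar H}\theta_jv_j,\qquad
\theta_j=\pm1,\qquad \mu\equiv c\bar H^{-s-1/2}.
\]
The Sobolev norm and the supremum of $F^*_\theta-F_d$ are $O(c)$. The periodic solution of $\kappa(\dot x_d+x_d)=F^*_\theta-F_d$ has $C^1$ norm $O(c/\kappa)$. For a small constant $c$, all these environments are thus in the class.

Each cost bounds the squared error of an estimator of $F^*_\theta$. For $J_c$ this estimator is $\hat F$, and for $J_r$ it is $F_d+\kappa(\hat x+\dot{\hat x})$.

\paragraph{Information in the record.}
For a given impedance path, let
\[
\cQ_N(v)\equiv\inf\Big\{\int_0^N\big(|v-\cL z|^2+\sigma^{-2}|z|^2\big)\,dt\ :\ \ddot z\in L^2,\ z(0)=\dot z(0)=0\Big\}.
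\]
We claim that the Kullback--Leibler divergence between the laws of the record satisfies
\begin{equation}\label{KL}
\mathrm{KL}(P_{F^*},P_{F^*+v})\le\tfrac12\,\E_{F^*}\cQ_N(v).
\end{equation}
Suppose first that the inputs $u,K_S,K_D$ are prescribed in advance. Adding $v$ to $F^*$ has the same effect on $y$ as adding $v-\cL z$ to $\dot W$ and $z/\sigma$ to $\dot V$. The Cameron--Martin formula and the data processing inequality give Eq.~\eqref{KL}.

For an adaptive strategy, cut $[0,N]$ into steps no longer than $\tau_0$. The inputs on a step are fixed by the earlier record. By induction and Bayes' rule, the conditional law of the record on this step is the one obtained when the realised inputs are prescribed in advance. With prescribed inputs, the two records are Gaussian with the same covariance. The conditional divergence on a step therefore depends on $v$ and on the impedance up to the end of the step, but not otherwise on the record. Along any realised path, these numbers add up to the divergence for that path prescribed in advance. The chain rule now gives Eq.~\eqref{KL}.

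With a force sensor we take $z=0$ and also add $v$ to $\dot V_f$. The same argument applies, with $\cQ_N(v)$ replaced by $2\int_0^N|v|^2dt$.

\paragraph{Reduction to an information bound.}
Suppose that every impedance path satisfies
\begin{equation}\label{info}
\sum_{\bar H<j\le2\bar H}\cQ_N(v_j)\le1+N\cI .
\end{equation}
Flipping $\theta_j$ changes the force by $\pm2\mu v_j$. By Eq.~\eqref{KL} and the inequalities of Pinsker and Jensen, the resulting total variation distance, averaged over $\theta$ and $j$, is at most $\mu\sqrt{(1+N\cI)/\bar H}$. A wrong sign in an estimated coefficient costs at least $\mu^2$. The average risk is thus at least
\[
\frac{\mu^2\bar H}{2}\Big(1-\mu\sqrt{(1+N\cI)/\bar H}\Big).
\]
For small $\eta$, choose $\bar H\asymp H$ with $4\eta^2\le\mu^2\bar H\lesssim\eta^2$. A risk of at most $\eta^2$ then requires $1+N\cI\ge\bar H/(4\mu^2)$, and hence
\begin{equation}\label{low}
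N\gtrsim\frac{H^2}{\eta^2\,\cI}.
\end{equation}
With a force sensor we can take $\cI=2\bar H$, which proves the lower bound of Theorem \ref{t1}(a).

\paragraph{Fixed damping.}
Let $K_D=D_0$. For large $j$, the equation $\ddot z+(D_0+\kappa)\dot z=v_j$ has a sinusoidal solution with $|z|\lesssim j^{-2}$ and $|\dot z|\lesssim j^{-1}$. Since $K_S$ is bounded, $|v_j-\cL z|\lesssim j^{-2}$. We cancel the initial data by subtracting a function supported in the first cycle, with $C^2$ norm $O(1/j)$. Thus $\cQ_N(v_j)\lesssim Nj^{-4}+j^{-2}$, and Eq.~\eqref{info} holds with $\cI\lesssim\bar H^{-3}$. This proves the lower bound of Theorem \ref{t1}(b).

If $K_S$ is constant too, we take the sinusoid that solves $\cL z=v_j$ exactly. This gives $\cI\lesssim\sigma^{-2}\bar H^{-3}$, as used in the Discussion.

\paragraph{Number of force samples per cycle.}
We now assume only that $|K_S|\le\Omega^2$ and $|K_D|\le\Omega$ in operator norm, with $\Omega\ge\max\{3,L\}$. Define $\cQ$ like $\cQ_N$, but on a single cycle and with $z,\dot z$ vanishing at both ends. By concatenation, $\cQ_N$ is at most the sum of $\cQ$ over the cycles. Moreover, $\cQ^{1/2}$ is a seminorm, $\cQ(v)\le\|v\|^2$, and $\cQ(\cL z)\le\|z\|^2$ for admissible $z$.

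Let $(g_j)$ be any family with \emph{Bessel bound} $B$, meaning that $\sum_j\langle g_j,v\rangle^2\le B\|v\|^2$ for all $v$. We show that
\begin{equation}\label{samples}
\sum_j\cQ(g_j)\lesssim B\,\Omega/L .
\end{equation}
Divide the cycle into $q=\lceil C_1\Omega/L\rceil$ equal intervals, and let $Gv$ solve $\cL z=v$ from rest on each of them. In the variables $(\Omega z,\dot z)$, the system matrix has norm at most $C\Omega$. For large $C_1$, the kernel of $G$ is therefore bounded by $\Omega^{-1}e^{C\Omega/q}\le\sigma$, and its Hilbert--Schmidt norm satisfies $\|G\|_{\rm HS}\lesssim\sigma$.

The functions $v$ for which the solution is also at rest at the end of every interval form a closed subspace of codimension at most $2nq$. Let $P_0$ project on its orthogonal complement. Then $z=G(I-P_0)v$ is admissible, so
\[
\cQ(v)\le\|P_0v\|^2+\sigma^{-2}\|G(I-P_0)v\|^2 .
\]
Every operator $A$ satisfies $\sum_j\|Ag_j\|^2\le B\|A\|_{\rm HS}^2$. The sum in Eq.~\eqref{samples} is thus at most $B(2nq+C)$, as claimed.

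\paragraph{Weight of the high harmonics.}
Since the $v_j$ are orthonormal, we already have $\sum_j\cQ(v_j)\lesssim\min\{\bar H,\Omega/L\}$. Suppose now that $\bar H\ge\Omega$. Choose a function $\vartheta$ with value $1$ and slope $0$ at both ends of the cycle, supported within $1/\Omega$ of them, and with $|\vartheta^{(i)}|\lesssim\Omega^i$ for $i\le2$. Then $z_j\equiv(\sqrt2\,\vartheta\bi-v_j)/(2\pi j)^2$ is admissible, and
\[
v_j=\cL z_j+\frac{(K_D+\kappa)\dot v_j}{(2\pi j)^2}+\frac{(K_S+\kappa)v_j}{(2\pi j)^2}-\frac{\sqrt2\,\cL(\vartheta\bi)}{(2\pi j)^2}.
\]
The functions $\dot v_j/(2\pi j)$ are also orthonormal. The second and third families therefore have Bessel bounds $O(\Omega^2/\bar H^2)$ and $O(\Omega^4/\bar H^4)$, and we apply Eq.~\eqref{samples} to them. Since $\|\cL(\vartheta\bi)\|^2\lesssim\Omega^3$, the first and last families contribute $O(\Omega^3/\bar H^3)$. As $\bar H\ge\Omega\ge L$, the total is $O(\Omega^3/(L\bar H^2))$.

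For every $\bar H$, Eq.~\eqref{info} thus holds with
\[
\cI\lesssim\min\Big\{\bar H,\ \frac{\Omega/L}{1+\bar H^2/\Omega^2}\Big\}.
\]
Eq.~\eqref{low} yields $\eta^2N\gtrsim H+(H^2L/\Omega)(1+H^2/\Omega^2)$. The one remaining term of Eq.~\eqref{main} is $H^3/\Omega^2$. It is bounded by the first of these two terms if $H\le\Omega$, and by the second otherwise. This proves the lower bound of Theorem \ref{t2}. Taking $\Omega$ to be a large constant proves that of Theorem \ref{t1}(c). \qed

\subsection{Proof for Proposition \ref{p1} with a large range of impedance}
Constants in this subsection depend only on $n,s,R$. We take
\[
b=\frac\Omega4,\qquad p=\lceil\log_2(\sigma b^2)\rceil,\qquad
a_j=\min\Big\{\frac12,\frac{b\ell}{\pi j}\Big\},\qquad m=\lceil C_2(1+H\ell)\rceil ,
\]
where $1/(3\ell)$ is an integer and $10p\le b\ell\le20p$. For large $C_0$ such an $\ell$ exists, $p\asymp L$ is large, and $\ell\asymp L/\Omega$ is small. Amplifying and reading together last $(9+3p)\pi/(4b)\le\ell$.

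A \emph{run} consists of one cycle of holding, then $\nu$ cycles in which every third window is sensed with the same modulation, and one last cycle to finish the reading and hold. An experiment has $6m$ runs, for the three offsets, the two signs and $j\le m$. Every window is thus preceded by at least a time $\ell$ of holding, and the impedance schedule is deterministic.

\paragraph{Truncation.}
Let $P$ be the orthogonal projector on the span of the $\beta_{kj}$ with $j\le m$, and let $\|\cdot\|_k$ be the $L^2$ norm on window $k$. For smooth $v$, integration by parts and Bessel's inequality give
\[
\sum_{j>m}|\langle\beta_{kj},v\rangle|^2\lesssim\frac{\ell}{m}\sup|v|^2+\frac{\ell^2}{m^2}\|\dot v\|_k^2 ,
\]
where the supremum is over the window. It satisfies $\ell\sup|v|^2\le\|v\|_k^2+2\ell\|v\|_k\|\dot v\|_k$. We sum over $k$ and use $\|\dot v\|\le2\pi H\|v\|$ on the range of $\Pi$. For large $C_2$ this yields
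\begin{equation}\label{trunc}
\|\Pi(I-P)\|=\|(I-P)\Pi\|\le\tfrac18 .
\end{equation}
It remains to compare $c_{kj}$ with $\langle\beta_{kj},r\rangle$.

\paragraph{Propagation.}
Extend $\varphi$ by zero outside the sensed windows, and put $\zeta\equiv(be,(1+\varphi)\dot e)$. Eq.~\eqref{closed} becomes
\begin{equation}\label{zeta}
\dot\zeta=A_\varphi\zeta+(1+\varphi)(0,r+\dot W).
\end{equation}
The matrix $A_\varphi$ consists of the free dynamics ($h=0$) and of the environment term $(0,E_\varphi\zeta)$, where
\[
E_\varphi\zeta\equiv(1+\varphi)K_S^*\zeta_1/b+K_D^*\zeta_2,\qquad |E_\varphi|\lesssim1 .
\]
During sensing, the free dynamics are $\dot\zeta_1=-\dot\zeta_2=b\zeta_2/(1+\varphi)$. In particular,
\begin{equation}\label{taylor}
A_\varphi-A_0=\varphi A'+O(b\varphi^2),\qquad |A'|\lesssim b ,
\end{equation}
with $A'$ independent of $\varphi$.

The free motion in the four phases is as follows. Sensing conserves $\zeta_1+\zeta_2$ and does not increase $|\zeta_2|$. The first step of amplification is a rotation that puts $(\zeta_1+\zeta_2)/\sqrt2$ in the first component. Each pump maps $(\zeta_1,\zeta_2)$ to $(\zeta_2/2,-2\zeta_1)$ and then to $(-2\zeta_1,-\zeta_2/2)$. Reading is a rotation. Holding for a time $t$ has a transition matrix of norm $O(e^{-bt})$.

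Define a weight $w\ge1$ that equals $1$ during sensing and doubles after each pump. During holding, it decays at the exponential rate $b/2$ until it reaches $1$, which takes less than $\ell$. The free transition matrix from $\tau$ to $t$ is $O(w(t)/w(\tau))$ across the first three phases. Within a holding phase it obeys the same bound with an extra factor $e^{-b(t-\tau)/2}$.

The first three phases last at most $2\ell$, holding lasts at least $\ell$, and $b\ell$ is large. The free transition matrix is therefore $O(e^{-2(t-\tau)/\ell}w(t)/w(\tau))$ for all $\tau\le t$. Since $|E_\varphi|\lesssim1$ and $\ell$ is small, Gronwall's inequality gives, for the transition matrix of Eq.~\eqref{zeta},
\begin{equation}\label{prop}
|\Phi_\varphi(t,\tau)|\lesssim\frac{w(t)}{w(\tau)}\,e^{-(t-\tau)/\ell}.
\end{equation}
This bound also holds across runs and experiments.

\paragraph{One reading.}
In free motion and without sensor noise, Eq.~\eqref{Y} returns exactly the value of $\zeta_1+\zeta_2$ at the end of the window. Variation of constants for the free dynamics, together with Eq.~\eqref{key}, gives
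\begin{equation}\label{read}
Y=\rho\,\zeta(t_0-\ell)+\int_{t_0-\ell}^{t_0+2\ell}\psi\,\big[(1+\varphi)(r+\dot W)+E_\varphi\zeta\big]\,dt+Y_V .
\end{equation}
Here $\rho$ and $\psi$ do not depend on $\varphi$, and $\psi=1$ on the window. The bounds on the free motion give
\[
|\psi|\lesssim1/w,\qquad |\rho|\,w(t_0-\ell)\lesssim e^{-b\ell/2}\le\ell .
\]
The sensor terms $Y_V$ are independent and centred, with variance $O(\sigma^24^{-p}b^3)=O(\ell)$.

By linearity, we split each reading into the response to $r$ during the current run, the response to noise during that run, and the response to everything earlier.

\paragraph{Bias.}
The bias in $c_{kj}$ is magnified by $1/a_j$, and it must be summed over arbitrarily many modes. We control this sum with Bessel's inequality. Let $\zeta_\varphi$ be the response to $r$ from rest at the start of the run, and define the periodic function
\[
U(t)^2\equiv\ell\int_{-\infty}^te^{-(t-\tau)/\ell}|r(\tau)|^2d\tau .
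\]
Then $\|U\|=\ell\|r\|$, and $U(\tau)\le e^{(t-\tau)/(2\ell)}U(t)$ for $\tau\le t$. Eq.~\eqref{prop} and the Cauchy--Schwarz inequality give $|\zeta_\varphi|\lesssim wU$. Furthermore,
\begin{equation}\label{duh}
\zeta_\varphi(t)-\zeta_0(t)=\int^t\Phi_0(t,\tau)\big[\varphi\,(0,r)+(A_\varphi-A_0)\zeta_\varphi\big]d\tau ,
\end{equation}
where the integrand is supported on the windows, so that $w(\tau)=1$.

Write $\Delta_j^\pm\equiv\zeta_{\pm\varphi_j}-\zeta_0$. Since $b\ell\asymp L$, Eq.~\eqref{duh} first gives $|\Delta_j^\pm|\lesssim a_jLwU$. Inserting this back and using Eq.~\eqref{taylor}, we obtain
\[
\Delta_j^\pm(t)=\pm\int^t\varphi_j\,q_t\,d\tau+O\big(a_j^2L^2w(t)U(t)\big),
\qquad q_t\equiv\Phi_0(t,\cdot)\big[(0,r)+A'\zeta_0\big].
\]
The function $q_t$ does not depend on $j$. On the part before $t$ of a window at distance $d$ from $t$, its $L^2$ norm is $O(\ell^{-1/2}Le^{-d/(2\ell)}w(t)U(t))$. On each window, $\varphi_j/a_j=\sqrt{\ell/2}\,\beta_{kj}$. We apply Bessel's inequality on each window and Minkowski's inequality across windows. Since $\sum_ja_j^2\lesssim L$, this gives
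\begin{equation}\label{bessel}
\sum_ja_j^{-2}|\Delta_j^\pm(t)|^2\lesssim L^5w(t)^2U(t)^2 .
\end{equation}

By Eq.~\eqref{read}, changing the modulation from $0$ to $\pm\varphi_j$ changes the response of $Y$ to $r$ by $\pm\int_{t_0}^{t_0+\ell}\varphi_jr\,dt+B_j^\pm$, where
\[
B_j^\pm=\rho\,\Delta_j^\pm(t_0-\ell)+\int_{t_0-\ell}^{t_0+2\ell}\psi E_{\pm\varphi_j}\Delta_j^\pm\,dt\pm\frac1b\int_{t_0}^{t_0+\ell}\varphi_jK_S^*(\zeta_0)_1\,dt .
\]
We use Eq.~\eqref{bessel} for the first two terms and Bessel's inequality for the third:
\[
\frac1\ell\sum_ja_j^{-2}|B_j^\pm|^2\lesssim\ell L^5U(t_0+2\ell)^2\lesssim L^5\int_{t_0+2\ell}^{t_0+3\ell}U^2dt .
\]
Averaging over cycles preserves this bound. The unmodulated response cancels in Eq.~\eqref{Z}. Summing over the windows of one cycle, the part $c^r_{kj}$ of $c_{kj}$ due to $r$ thus satisfies
\[
\sum_{k,j}|c^r_{kj}-\langle\beta_{kj},r\rangle|^2\lesssim L^5\ell^2\|r\|^2\lesssim\frac{L^7}{\Omega^2}\|r\|^2 .
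\]
For large $C_0$ the sum is at most $\|r\|^2/64$. Together with Eq.~\eqref{trunc}, this gives the first term of Eq.~\eqref{est}.

\paragraph{Noise.}
By Eqs.~\eqref{prop} and \eqref{read}, the motor noise of the run enters a reading as a stochastic integral with a deterministic kernel of size $O(e^{-|\tau-t_0|/\ell})$. Covariances between readings are thus $O(\ell)$ and decay geometrically with the number of windows between them. Including the sensor terms, the covariance matrix of all readings in a run has operator norm $O(\ell)$.

Different runs use independent noise increments, so the noise in $(c_{kj})$ has covariance of norm $O(1/(\nu a_m^2))$. As $\Pi$ has rank $n(2H+1)$, the mean square noise in $Z$ is $O(H/(\nu a_m^2))$.

\paragraph{Earlier runs.}
A change of probe makes $\zeta$ jump by $O(b)$. By Eq.~\eqref{prop}, all earlier inputs and jumps contribute $O(bXe^{-t/\ell})$ in root mean square to $\zeta/w$, at time $t$ after the start of the run. The first cycle has no window, and $be^{-1/\ell}\lesssim1$ because $1/\ell\gtrsim\Omega^{3/4}$. The contribution to each $\bar Y_{kj}^\pm$ is therefore $O(\ell X/\nu)$. Summed over the $m/\ell$ coefficients, its mean square in $Z$ is $O(mX^2/(\nu^2a_m^2))$, where $m\lesssim H$.

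Finally, an experiment lasts $6m(\nu+2)$ cycles, so we can take $\nu\asymp M/m$. Noise and earlier runs together have mean square $O(X^2Hm/(Ma_m^2))$, and
\[
\frac{Hm}{a_m^2}\lesssim H\Big(1+\frac{HL}\Omega\Big)\Big(1+\frac{H^2}{\Omega^2}\Big)=\Lambda .
\]
This proves Eq.~\eqref{est}. \qed

\subsection{Proof for Proposition \ref{p1} with bounded impedance}
We now use
\[
K_S=K_0,\qquad K_D=D_0+\frac{\dot\varphi}{1+\varphi}.
\]
In cases (a) and (b), $(K_0,D_0)$ is any member of $\cK$ and $\varphi=0$. In case (c), we use $\pm\varphi_j$ from Eq.~\eqref{phi} on every cycle of a run, with $\ell=1$ and $a_j=a/j$. For a small constant $a$, the impedance stays in $\cK$.

\paragraph{Feedback.}
For small $\tau_1>0$, the compensator with transfer function $e^{-\tau_1\lambda}(1+\lambda)/(1+\tau_1\lambda)^2$ stabilises the double integrator exponentially. Let $\gamma$ be its impulse response, and set
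\[
u_b(t)\equiv-\int_0^tb^3\gamma\big(b(t-\tau)\big)\,\big(dy(\tau)-x_r(\tau)\,d\tau\big),
\]
where $b$ is now a large feedback gain. This feedback has latency $\tau_1/b$.

Put $\zeta\equiv(be,(1+\varphi)\dot e,u_b/b)$, and define $E_\varphi$ as before, with $K_S^*-K_0$ and $K_D^*-D_0$ in place of $K_S^*$ and $K_D^*$. Eq.~\eqref{closed} reads
\[
(\dot\zeta_1,\dot\zeta_2)=b(\zeta_2,\zeta_3)+A_\varphi\zeta+(1+\varphi)(0,r+\dot W),\qquad
A_\varphi\zeta\equiv\Big(-\frac{b\varphi\zeta_2}{1+\varphi},\ b\varphi\zeta_3+E_\varphi\zeta\Big).
\]
Eq.~\eqref{taylor} holds again, and $|A_\varphi|\lesssim1+ab$. Without the term $A_\varphi\zeta$, rescaling time by $b$ shows that the impulse response from an input of these two equations to $\zeta$ is $O(e^{-2cbt})$, for some $c>0$ independent of $b$. For small $a$ and large $b$, Gronwall's inequality then bounds the impulse response of the full system:
\begin{equation}\label{prop2}
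|\Phi_\varphi(t,\tau)|\lesssim e^{-cb(t-\tau)} .
\end{equation}
The response to sensor noise also has a bounded, exponentially decaying kernel.

A run now occupies $\nu+1$ cycles, say $[0,\nu+1]$. Let $\chi$ be the convolution of $\nu^{-1}\mathbf 1_{[0,\nu]}$ with a smooth probability density supported in $(0,1)$. Then $\sum_i\chi(t+i)=1$, and $\chi,\dot\chi,\ddot\chi$ are $O(1/\nu)$. We split the readings into the same three parts as in Appendix B. By Eq.~\eqref{prop2}, the response $\zeta_\varphi$ to $r$ has root mean square $O(\|r\|/b)$ over the run.

In the bias estimates below, the constants are independent of $b$. The gain $b$ is then fixed, and the remaining constants may depend on it and on $\sigma$.

\paragraph{Cases (a) and (b).}
Let $(\beta_j)$ be the real orthonormal trigonometric basis up to degree $H$. From a single run we form $Z=\sum_jc_j\beta_j$, with
\begin{align*}
\text{(a)}\quad c_j&\equiv\int\chi\beta_j\,(dy_f-F\,dt)
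=\int\chi\beta_j\,(r+K_S^*e+K_D^*\dot e)\,dt+\int\chi\beta_j\,dV_f,\\
\text{(b)}\quad c_j&\equiv\int(\chi\beta_j)''\,(dy-x_r\,dt)-\int\chi\beta_ju_b\,dt\\
&=\int\chi\beta_j\,(r+E_0\zeta+\dot W)\,dt+\sigma\int(\chi\beta_j)''\,dV .
\end{align*}
We have $\int\chi\beta_jr\,dt=\langle\beta_j,r\rangle$. Folding the run onto one cycle and applying Bessel's inequality shows that the bias has norm $O(\|r\|/b)$. For large $b$ it is at most $\|r\|/4$.

The noise in each coefficient has variance $O(1/\nu)$ in (a) and $O(H^4/\nu)$ in (b). Earlier runs and changes of probe contribute $O(X/\nu)$ in root mean square. Summing over the $2H+1$ coefficients gives Eq.~\eqref{est}, with $\Lambda=H$ and $\Lambda=H^5$ respectively.

\paragraph{Case (c).}
Each run gives the reading
\begin{align*}
\bar Y&\equiv\int\big((1+\varphi)\dot\chi\big)'(dy-x_r\,dt)-\int\chi(1+\varphi)u_b\,dt\\
&=\int\chi\big[(1+\varphi)(r+\dot W)+E_\varphi\zeta\big]dt+\sigma\int\big((1+\varphi)\dot\chi\big)'dV ,
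\end{align*}
where the second line follows by integrating $\int\chi\dot\zeta_2\,dt$ twice by parts. Only one derivative falls on $\varphi$, and $|\dot\varphi_j|\le\pi a$. The noise variance is therefore $O(1/\nu)$, uniformly in $j$.

We form $Z$ by Eq.~\eqref{Z} with $\ell=1$ and $m=\lceil C_2(1+H)\rceil$, so that Eq.~\eqref{trunc} holds. Eq.~\eqref{duh} remains valid. Applying it twice, with Eqs.~\eqref{taylor} and \eqref{prop2}, gives for $\varphi=\pm\varphi_j$
\[
\zeta_\varphi(t)-\zeta_0(t)=\int_0^t\Phi_0(t,\tau)\,\varphi\,\big[(0,r)+A'\zeta_0\big]d\tau+O(a_j^2\|r\|/b),
\]
where the remainder is measured in root mean square over the run. By Fubini's theorem and folding onto one cycle,
\[
\int\chi\,(E_\varphi\zeta_\varphi-E_0\zeta_0)\,dt=\int_0^1\varphi\,q\,dt+O(a_j^2\|r\|/b),
\]
for a function $q$ that does not depend on $\varphi$ and has $\|q\|\lesssim\|r\|/b$.

The bias of $c_{0j}$ is thus $\langle\beta_{0j},q\rangle+O(a_j\|r\|/b)$. By Bessel's inequality and $\sum_ja_j^2\lesssim1$, the sum of its squares is $O(\|r\|^2/b^2)$. For large $b$, this and Eq.~\eqref{trunc} give the first term of Eq.~\eqref{est}.

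Noise and earlier runs contribute a mean square of order at most $X^2\sum_{j\le m}j^2/\nu\lesssim X^2H^3/\nu$. The $2m$ runs allow $\nu\asymp M/H$, which gives Eq.~\eqref{est} with $\Lambda=H^4$. \qed

\end{document}
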